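# Sharp Soundness Bounds for Globally Consistent Algorithms in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm is globally consistent if everything it has played so far agrees with a single $\epsilon$-equilibrium. Šustr et al. (2020) proved that its expected total reward is at most $|\mathcal S_1|\Delta$ below the guarantee of a fixed $\epsilon$-equilibrium. Here $|\mathcal S_1|$ counts information states and $\Delta$ is the range of utilities. We remove the dependence on the size of the game. An algorithm that carries $b$ bits from one match to the next falls short by at most $b\Delta\ln 2$, and the constant $\ln 2$ is optimal. With unlimited memory, the worst case is exactly $(N-H_N)\Delta$ over games with $N$ decision states, where $H_N$ is the harmonic number. It is exactly $(d+1-H_{d+1})\Delta$ over games whose equilibrium set has dimension $d$. When the number of actions is also prescribed, we determine the worst case to within $\Delta/2$. Finally, we extend the memory bound to algorithms that are only approximately consistent.

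## 1 Introduction

Strong game-playing programs compute much of their strategy during play. This has long been true in Chess and Go, and it is now true in Poker as well (Moravčík et al. 2017; Brown and Sandholm 2018). With hidden information, however, decisions that each belong to some equilibrium can be exploitable in combination.

Šustr et al. (2020) studied this problem through a hierarchy of consistency conditions. Their main quantitative result, Theorem 11, concerns algorithms that are globally consistent with $\epsilon$-equilibria. Against every opponent, the average reward over $k$ matches satisfies

$$\mathbb E[\mathcal R]\ \ge\ u^*-\epsilon-\frac{|\mathcal S_1|\,\Delta}{k},\tag{1}$$

where $u^*$ is the game value. To our knowledge this is still the best published bound. It says nothing until the number of matches exceeds the number of information states, which is out of reach in the games that call for search.

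We prove that, under the same hypothesis, $|\mathcal S_1|$ in (1) can be replaced by

$$B=\min\Big\{H_M-1,\ \ d+1-H_{d+1},\ \ N-H_N,\ \ W(N,A)+\tfrac12\Big\}.\tag{2}$$

Here $M$ is the number of values the algorithm's memory can take between matches, and $d$ is the dimension of the set of equilibria it uses. The player has $N\le|\mathcal S_1|$ decision states with at most $A$ actions each, and

$$H_n=\sum_{j=1}^n\frac1j,\qquad W(N,A)=\sum_{r=1}^N\Big(1-\frac{\lceil r/A\rceil}{r}\Big).$$

The first two terms do not involve the size of the game. The third shows that (2) is strictly better than (1) whenever the player has a decision to make.

We also give a matching example for each term. The first is optimal up to a factor $1+o(1)$. The second and third are exactly optimal for every $d$ and every $N$. The fourth is optimal up to the additive $\frac12$ for every $N$ and $A$.

We first compare a single match with an arbitrary mixture of equilibria. Each bound then comes from a suitable mixture and a potential function. The examples and the two longer proofs are in the Appendix.

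## 2 Background

We consider a finite two-player zero-sum game with perfect recall, in extensive or factored-observations form (Kovařík et al. 2019). The algorithm acts for player 1. The set of terminal histories is $\mathcal Z$, the utility of player 1 is $u$, and $\Delta=\max_z u(z)-\min_z u(z)>0$.

A **decision state** is an information state of player 1 with at least two legal actions. There are $N$ of them, each with at most $A\ge2$ actions. We write $s\in z$ if $z$ passes through the decision state $s$, and $(s,a)\in z$ if action $a$ is taken there. By perfect recall, $s$ determines the player's earlier states and actions in the match.

A behavioral strategy $\sigma$ has the **reach vector**

$$x^\sigma(z)=\prod_{(s,a)\in z}\sigma(s,a),\qquad z\in\mathcal Z .$$

The probability of $z$ is $x^\sigma(z)\pi_{-1}(z)$, where $\pi_{-1}$ collects the probabilities of chance and the opponent.

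Let $\mathcal{NE}^\epsilon$ be the set of strategies that earn at least $u^*-\epsilon$ against every opponent. This is the property of $\epsilon$-equilibria used in the proof of (1). If one works instead with components of $\epsilon$-Nash profiles, $\epsilon$ should be read as $2\epsilon$ both in (1) and here. By Kuhn's theorem (1953), any mixture of strategies has the reach vector of some behavioral strategy. Hence $X^\epsilon=\{x^\sigma:\sigma\in\mathcal{NE}^\epsilon\}$ is compact and convex.

We write $v^+=\max(v,0)$ and $\mathrm{TV}(p,p')=\sum_a(p_a-p'_a)^+$. The norm $\|\cdot\|$ is Euclidean.

## 3 Online Algorithm

### Online Settings

We use the model of Šustr et al. (2020). An online algorithm $\Omega$ receives an information state, returns a distribution over actions, and updates its internal state $\theta$. Its private randomness is stored in the initial state $\theta_0$. We fix the initial states of both players throughout. Bounds for randomized players follow by averaging.

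A **play** is any finite sequence $m=(z_1,\dots,z_k)$ of terminal histories. By perfect recall, $z_1,\dots,z_{t-1}$ determine the answer $\Omega$ would give at each decision state in match $t$. These answers form a strategy $\tau_t$.

**Definition 1.** A strategy $\sigma$ is a **witness** for $m$ if $\sigma(s)=\tau_t(s)$ for all $t\le k$ and $s\in z_t$. The algorithm is **globally consistent** with a set $K\subseteq\mathcal{NE}^\epsilon$ if every play has a witness in $K$. When $K$ is not mentioned, it is $\mathcal{NE}^\epsilon$.

For $K=\mathcal{NE}^\epsilon$ this is Definition 9 of Šustr et al. We measure performance by the **deficit**

$$D_k=\frac1\Delta\,\mathbb E\sum_{t=1}^k\big(u^*-\epsilon-u(z_t)\big),\qquad\text{so that}\qquad \mathbb E[\mathcal R]=u^*-\epsilon-\frac{D_k\Delta}{k}.$$

Thus (1) states that $D_k\le|\mathcal S_1|$. All our upper bounds hold for every $k$ and every opponent, including one who knows $\theta_0$ and sees past matches in full.

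### Coordinated Matching Pennies

The running example of Šustr et al. shows how a deficit arises. The opponent secretly picks Heads or Tails, and a fair coin sends our player to one of two states. Our player receives $-1$ for matching the opponent and $+1$ otherwise. A strategy is an equilibrium when its two Heads probabilities sum to one.

Their algorithm `PlayCache` assigns Heads to whichever state it meets first and Tails to the other. It is globally consistent, yet an opponent who picks Heads always wins the first match. Since $\Delta=2$, this gives $D_1=\frac12$. Here $N=2$ and $d=1$, so (2) is attained.

### Deficit of a Single Match

Condition on $z_1,\dots,z_{t-1}$, and write $\mathbb E_t$ and $\mathbb P_t$ for the conditional expectation and probability. Put $g_t=\mathbb E_t[u^*-\epsilon-u(z_t)]/\Delta$, so that $D_k=\sum_{t\le k}\mathbb E g_t$.

**Lemma 2.** Let $\bar x\in X^\epsilon$ and $\sigma\in\mathcal{NE}^\epsilon$ be chosen before match $t$. Then

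$$g_t\le\mathbb E_t\Big(1-\frac{\bar x(z_t)}{x^{\tau_t}(z_t)}\Big)^+,\tag{3}$$

$$g_t\le\mathbb E_t\sum_{s\in z_t}\mathrm{TV}\big(\tau_t(s),\sigma(s)\big).\tag{4}$$

*Proof.* Let $\ell(z)=(\max u-u(z))/\Delta\in[0,1]$. Against the opponent's strategy in match $t$, the vector $\bar x$ earns at least $u^*-\epsilon$. Therefore

$$g_t\le\sum_z\pi_{-1}(z)\big(x^{\tau_t}(z)-\bar x(z)\big)\ell(z)\le\sum_z\pi_{-1}(z)\big(x^{\tau_t}(z)-\bar x(z)\big)^+,$$

which is (3). For nonnegative numbers, $(1-\prod_i v_i)^+\le\sum_i(1-v_i)^+$. So whenever $x^{\tau_t}(z)>0$,

$$\Big(1-\frac{x^\sigma(z)}{x^{\tau_t}(z)}\Big)^+\le\sum_{(s,a)\in z}\Big(1-\frac{\sigma(s,a)}{\tau_t(s,a)}\Big)^+.\tag{5}$$

Given that $s$ is reached, its action is drawn from $\tau_t(s)$. Its term in (5) then has mean $\mathrm{TV}(\tau_t(s),\sigma(s))$, which gives (4). ∎

We will look for nonnegative **potentials** $\Phi_t$, determined by the first $t$ matches, with $g_t\le\Phi_{t-1}-\mathbb E_t\Phi_t$. Summing over $t$ then gives $D_k\le\Phi_0$.

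## 4 Relating Soundness and Memory

### Global Consistency

`PlayCache` can postpone its choice of equilibrium because it remembers its earlier answers. We show that the memory it spends limits what an opponent can gain.

**Definition 3.** An algorithm has **at most $M$ memory values** if, for each fixed $\theta_0$ and each $k$, the plays of length $k$ lead to at most $M$ different algorithm states.

Read-only data, such as a blueprint strategy or a trained network, do not contribute to $M$. Neither do a match counter, a random tape indexed by that counter, or working memory that is cleared after each match.

**Theorem 4.** A globally consistent algorithm with at most $M$ memory values has
$$D_k\le H_M-1\le\ln M.$$

*Proof.* Fix $k$, and let $w$ be a play that lists every terminal history. Suppose two plays $m,m'$ of length $k$ lead to the same algorithm state. Then the algorithm gives the same answers during $w$ in the concatenations $mw$ and $m'w$. Every decision state occurs in $w$, so these answers determine the witness. Thus $mw$ and $m'w$ have the same witness, and it is also a witness for $m$ and $m'$. It follows that some set $K_0\subseteq\mathcal{NE}^\epsilon$ of size at most $M$ contains a witness for every play of length $k$, and hence for every shorter play.

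Let $K_t$ consist of the witnesses in $K_0$ for the first $t$ matches, and put $n_t=|K_t|\ge1$. Let $\bar x$ be the average reach vector of $K_{t-1}$. Every $\sigma\in K_t$ has $x^\sigma(z_t)=x^{\tau_t}(z_t)$, so $\bar x(z_t)\ge (n_t/n_{t-1})\,x^{\tau_t}(z_t)$. By (3),

$$g_t\le\mathbb E_t\Big[\frac{n_{t-1}-n_t}{n_{t-1}}\Big]\le H_{n_{t-1}}-\mathbb E_tH_{n_t}.$$

Take $\Phi_t=H_{n_t}-1$. ∎

**Corollary 5.** In every finite game, a globally consistent algorithm that carries $b$ bits between matches satisfies
$$\mathbb E[\mathcal R]\ge u^*-\epsilon-\frac{b\Delta\ln2}{k}.$$

For $b=0$ this recovers the soundness of stateless globally consistent algorithms (Šustr et al. 2020, Theorems 14 and 15). The constant cannot be lowered: Example 13 has $\epsilon=0$ and limiting deficit $(1-o(1))\ln M$.

### Approximate Global Consistency

A numerical algorithm may fail to reproduce its earlier answers exactly. We allow a small error in every match, together with a total budget for larger errors. Define

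$$\operatorname{dist}_z(\tau,\sigma)=\sum_{s\in z}\mathrm{TV}(\tau(s),\sigma(s)).$$

**Definition 6.** For $\delta,C\ge0$, an algorithm is **$(\delta,C)$-consistent** if for every play there is $\sigma\in\mathcal{NE}^\epsilon$ with
$$\sum_t\big(\operatorname{dist}_{z_t}(\tau_t,\sigma)-\delta\big)^+\le C.$$

Global consistency is the case $\delta=C=0$.

**Theorem 7.** A $(\delta,C)$-consistent algorithm with at most $M$ memory values has
$$D_k\le3\delta k+4(C+\ln M).$$

The proof is in Appendix B.

## 5 Relating Soundness and the Game

We now return to exact consistency and allow unlimited memory.

### Dimension of the Equilibrium Set

Each match imposes a linear equation on the reach vector of the witness. Only a limited number of these equations can be independent.

**Theorem 8.** Let $\Omega$ be globally consistent with $K$, and let $\{x^\sigma:\sigma\in K\}$ have affine dimension $d$. Then
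$$D_k\le d+1-H_{d+1}.$$

*Proof.* Let $X_0\subseteq X^\epsilon$ be the closed convex hull of these reach vectors, and set

$$X_t=\{x\in X_{t-1}:x(z_t)=x^{\tau_t}(z_t)\}.$$

Each $X_t$ is compact and convex, and it contains the reach vector of a witness. Put $n=\dim X_{t-1}$.

We first find $\bar x\in X_{t-1}$ with $\bar x\ge x/(n+1)$ coordinatewise for all $x\in X_{t-1}$. Helly's theorem states that compact convex sets in an $n$-dimensional affine space have a common point if every $n+1$ of them do. Apply it to the subsets $(x+nX_{t-1})/(n+1)$ of $X_{t-1}$, indexed by $x\in X_{t-1}$. Those indexed by $x_0,\dots,x_n$ all contain $(x_0+\dots+x_n)/(n+1)$. A common point $\bar x$ has the required property because reach vectors are nonnegative.

If $\dim X_t=n$, the equation defining $X_t$ holds on all of $X_{t-1}$, and the integrand in (3) is zero. Otherwise the dimension drops. Comparing $\bar x$ with any point of $X_t$ then shows that the integrand is at most $n/(n+1)$. We may therefore take

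$$\Phi_t=\sum_{j=1}^{\dim X_t}\frac{j}{j+1},\qquad \Phi_0=d+1-H_{d+1}.\qquad∎$$

For $\epsilon=0$ we can always let $K$ be the whole equilibrium set. In Kuhn Poker, the first player's equilibrium reach vectors form a segment (Kuhn 1950). The deficit is thus at most $\frac12$, while the bound from (1) is at least $6$. For $\epsilon>0$ the set $X^\epsilon$ has full dimension among reach vectors, so the theorem is most useful when the algorithm draws on a smaller family $K$.

For every $d\ge1$, Example 14 gives a game whose entire equilibrium set has dimension $d$ and in which the supremum of the deficit is $d+1-H_{d+1}$.

### Number of Decision States

Following Šustr et al., we view the algorithm as filling in a strategy. Its **cache** $c$ before match $t$ records its answers at the decision states visited so far. Global consistency makes this well defined. It also forces $\tau_t$ to agree with $c$, since any visited state can occur again in match $t$.

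Let $U$ be the set of unvisited decision states, let $r=|U|$, and let $\omega(z)=\{s\in U:s\in z\}$.

**Theorem 9.** A globally consistent algorithm has $D_k\le N-H_N$.

*Proof.* If $r=0$, then $\tau_t$ equals a witness and $g_t\le0$. Suppose $r\ge1$. By perfect recall, a nonempty set $\omega(z)$ is determined by its last state, so there are at most $r$ such sets. For each of them, choose a corresponding $z$ and a witness for $(z_1,\dots,z_{t-1},z)$. This witness agrees with $\tau_t$ on all visited states and on $\omega(z)$.

Let $\bar x$ be the average reach vector of these witnesses. Then $\bar x(z)=x^{\tau_t}(z)$ if $\omega(z)=\emptyset$, and $\bar x(z)\ge x^{\tau_t}(z)/r$ otherwise. By (3),

$$g_t\le(1-1/r)\,\mathbb P_t(\omega(z_t)\ne\emptyset).$$

Use the potential $\sum_{j=1}^r(1-1/j)=r-H_r$. ∎

### Number of Actions

Example 12 attains $N-H_N$ in the limit, using $N$ actions per state. With fewer actions the worst case is smaller.

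**Theorem 10.** Let $N\ge1$ and $A\ge2$. A globally consistent algorithm in a game with $N$ decision states and at most $A$ actions per state has

$$D_k\le W(N,A)+\tfrac12 .$$

Conversely, for some such game, algorithm and opponent, with $\epsilon=0$, we have $D_k\to W(N,A)$.

The upper bound is proved in Appendix B, and the converse is Example 12. For $N\le A$ we have $W(N,A)=N-H_N$, so Theorem 9 closes the gap. For fixed $A$,

$$W(N,A)=\Big(1-\frac1A\Big)\Big(N-\frac12\ln N\Big)+O_A(1).$$

Together, Theorems 4, 8, 9 and 10 give the bound announced in the introduction.

**Corollary 11.** With $B$ as in (2), a globally consistent algorithm satisfies
$$\mathbb E[\mathcal R]\ge u^*-\epsilon-\frac{B\Delta}{k}$$
for every $k$ and every opponent.

## 6 Related literature

The model, global consistency, and the idea of charging losses to newly filled states are due to Šustr et al. (2020). Their theorem also appears in Schmid (2021, Theorem 12). Example 12 extends their `PlayCache` construction. Safe re-solving (Burch, Johanson, and Bowling 2014; Moravčík et al. 2017) avoids a deficit by following one fixed strategy. Ganzfried and Sandholm (2015) study when a player can leave equilibrium and still secure the value of a repeated game.

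The second half of the proof of Theorem 4 adapts a classical argument from online learning: predicting with a random consistent hypothesis makes logarithmically many mistakes in expectation (see Maass 1991). Eliminating candidates one at a time, as within each level of Example 13, is the standard matching construction. Randomized learners that predict from the hypothesis class are studied further by Hanneke, Livni, and Moran (2021) and by Chase and Mehalel (2026). Those works design a learner for a given class. In our setting the algorithm is arbitrary, the class is extracted from its memory, and the learner appears only in the analysis.

Several other tools are classical. Identifying plays that lead to the same memory state is the Myhill–Nerode argument. The central point in Theorem 8 goes back to Minkowski and Radon. Theorem 7 uses exponential weights (Littlestone and Warmuth 1994; Freund and Schapire 1997) and the truncation behind Lenglart's inequality (1977).

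## 7 Conclusion

The cost of choosing an equilibrium during play is bounded by the algorithm's memory and by the dimension of its equilibrium set, however large the game is. We found the optimal leading constant for memory, and the exact worst case for dimension and for the number of decision states.

Our lower bounds concern $\epsilon=0$ and the limit of many matches. We have not determined the exact worst case at a fixed horizon, the lower-order term in the memory bound, or whether the $\frac12$ in Theorem 10 can be removed when $N>A$.

## References

- Brown, N.; and Sandholm, T. 2018. Superhuman AI for heads-up no-limit poker: Libratus beats top professionals. *Science* 359.
- Burch, N.; Johanson, M.; and Bowling, M. 2014. Solving imperfect information games using decomposition. *AAAI*.
- Chase, Z.; and Mehalel, I. 2026. Optimal randomized proper online learning. arXiv:2609.21445.
- Freund, Y.; and Schapire, R. 1997. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS* 55.
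- Ganzfried, S.; and Sandholm, T. 2015. Safe opponent exploitation. *ACM TEAC* 3.
- Hanneke, S.; Livni, R.; and Moran, S. 2021. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*.
- Kovařík, V.; Schmid, M.; Burch, N.; Bowling, M.; and Lisý, V. 2019. Rethinking formal models of partially observable multiagent decision making. arXiv:1906.11110.
- Kuhn, H. W. 1950. A simplified two-person poker. *Contributions to the Theory of Games* I.
- Kuhn, H. W. 1953. Extensive games and the problem of information. *Contributions to the Theory of Games* II.
- Lenglart, E. 1977. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* 13.
- Littlestone, N.; and Warmuth, M. 1994. The weighted majority algorithm. *Information and Computation* 108.
- Maass, W. 1991. On-line learning with an oblivious environment and the power of randomization. *COLT*.
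- Moravčík, M.; et al. 2017. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science* 356.
- Schmid, M. 2021. Search in imperfect information games. arXiv:2111.05884.
- Šustr, M.; Schmid, M.; Moravčík, M.; Burch, N.; Lanctot, M.; and Bowling, M. 2020. Sound algorithms in imperfect information games. arXiv:2006.08740.

## Appendix A: Tightness Examples

All three examples have the same form. The utility of player 1 is the negative of a loss in $[0,1]$. Both endpoints occur, so $\Delta=1$.

The opponent either quits, giving loss $\frac12$, or secretly selects a **test** $T$ with a threshold $\beta_T\in[0,1]$. A fair coin then either ends the match with loss $1-\beta_T$ or runs the test. A test leads player 1 through some decision states and assigns a loss. Player 1 sees only the labels of those states and its own actions. The opponent sees the whole match once it ends.

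Let $L_T(\sigma)$ be the expected loss of $\sigma$ when $T$ is run. We say $\sigma$ **passes** if $L_T(\sigma)\le\beta_T$ for all $T$. If some strategy passes, then $u^*=-\frac12$ and $\mathcal{NE}^0$ is exactly the set of passing strategies. With $\epsilon=0$, selecting $T$ in match $t$ gives

$$g_t=\tfrac12\big(L_T(\tau_t)-\beta_T\big).$$

In each example, play runs through finitely many phases, after which the opponent quits every match. Each match in phase $i$ ends that phase with probability $p_i>0$ and has $g_t=\gamma_ip_i$. The phase lasts $1/p_i$ matches in expectation, so

$$\lim_{k\to\infty}D_k=\sum_i\gamma_i.\tag{6}$$

**Example 12.** *With $N$ decision states and $A$ actions, the deficit can tend to $W(N,A)$.*

The actions are the residues modulo $A$. Let $n_a$ count the integers in $\{1,\dots,N\}$ congruent to $a$. Test $a$ selects a uniformly random state and gives loss $1$ if $a$ is played and $0$ otherwise. Its threshold is $n_a/N$.

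The algorithm repeats its answer at visited states. At a new state it plays $r\bmod A$, where $r$ counts the unvisited states, including the current one. Completing the cache by this rule, in any order, uses each action $a$ exactly $n_a$ times. The resulting strategy passes, so the algorithm is globally consistent.

While $r$ states are unvisited, the opponent selects test $a=r\bmod A$. Exactly $n_a-\lceil r/A\rceil$ visited states hold $a$, and all $r$ unvisited states would answer $a$. Thus $g_t=(r-\lceil r/A\rceil)/(2N)$. The phase ends with probability $r/(2N)$, and (6) gives $W(N,A)$.

**Example 13.** *With at most $M$ memory values, the deficit can tend to $(1-O(1/\ln\ln M))\ln M$.*

Fix $n\ge2$ and $h\ge1$, and write $[n]=\{1,\dots,n\}$. The decision states are the words $vi$ over $[n]$ with $|v|<h$ and $i\in[n]$. The actions are Heads and Tails. Test $v$ selects $vi$ with $i$ uniform, and gives loss $1$ for Heads and $0$ for Tails. Its threshold is $1-1/n$.

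For $w\in[n]^h$, let $\sigma^w$ play Heads at $vi$ exactly when $v$ is a prefix of $w$ and $vi$ is not. Its expected loss in each test is $1-1/n$ or $0$, so it passes.

The algorithm stores either a full word $w$ or a pair $(v,I)$ with $|v|<h$, $I\subseteq[n]$ and $|I|\ge2$. With a full word it follows $\sigma^w$ forever, and $w$ is its only candidate. With a pair, its candidates are the full words beginning with $vi$ for some $i\in I$. It starts with $v$ empty and $I=[n]$. While it holds $(v,I)$, it acts as follows.

- At a state $vi$, it plays Heads and deletes $i$ from $I$ if present. If only $j$ remains, it moves to $(vj,[n])$, or to the full word $vj$ when $|vj|=h$.
- At any other decision state, it moves to its first candidate $w$ and follows $\sigma^w$.

The candidate set never grows and is never empty. Each answer agrees with $\sigma^w$ for all candidates $w$ that remain after it. Hence the algorithm is globally consistent. It has at most $n^h+(2^n-1)n^h=2^nn^h$ memory values.

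The opponent selects the test $v$ of the current pair. Then $g_t=1/(2n)$, and a deletion occurs with probability $|I|/(2n)$. By (6), the deficit tends to $h(H_n-1)\ge h(\ln n-1)$. For large $M$, the claim follows by taking

$$n=\lfloor\sqrt{\ln M}\rfloor,\qquad h=\Big\lfloor\frac{\ln M-n\ln2}{\ln n}\Big\rfloor.$$

**Example 14.** *For each $d\ge1$ there is a game with $\dim X^0=d$ in which the deficit can be arbitrarily close to $d+1-H_{d+1}$.*

Let $n=d+1$. Every $R\subseteq[n]$ with $|R|\ge2$ is a decision state with actions Stop and Go. After Go, some $i\in R$ is revealed, and the player chooses Heads or Tails at the state $(R,i)$. To *run $(R,i)$* means to start at $R$ and reveal $i$ after Go.

For a given strategy, let $G_R$ be the probability of Go at $R$. Let $G_{R,i}$ be $G_R$ times the probability of Heads at $(R,i)$. There are three kinds of tests, and unspecified losses are $0$.

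1. For each $R$, run $(R,i)$ with $i\in R$ uniform. Stop loses $1/|R|$ and Heads loses $1$. The expected loss is $(1-G_R+\sum_{i\in R}G_{R,i})/|R|$, and the threshold is $1/|R|$.
2. For each $(R,i)$, flip a hidden fair coin. Either run $(R,i)$ with loss $1$ for Heads, or run $([n],i)$ with loss $1$ for Stop or Tails. The expected loss is $(G_{R,i}+1-G_{[n],i})/2$, and the threshold is $\frac12$.
3. Run $([n],1)$ with loss $1$ for Stop. The threshold is $0$.

We also include the complement of each test, with all losses and the threshold subtracted from $1$. A strategy then passes exactly when it meets every threshold with equality. This means that, for some probability vector $\lambda$ on $[n]$,

$$G_{R,i}=\lambda_i,\qquad G_R=\lambda(R):=\sum_{i\in R}\lambda_i.$$

Every $\lambda$ is realized by the strategy $\sigma^\lambda$ that plays Go with probability $\lambda(R)$ and Heads with probability $\lambda_i/\lambda(R)$, where $0/0=0$. The coordinates of a reach vector are $1$, $1-G_R$, $G_{R,i}$ and $G_R-G_{R,i}$. So $X^0$ is an injective affine image of the simplex and has dimension $d$.

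Fix $\eta\in(0,\frac12)$. The algorithm keeps a set $R$, initially $[n]$. It has fixed $\lambda_i$ for $i\notin R$, leaving mass $G=\eta^{\,n-|R|}$ for $R$. At the state $R$ it plays Go with probability $G$. At $(R,i)$ it plays Heads with probability $1-\eta$, fixes $\lambda_i=(1-\eta)G$, and removes $i$ from $R$.

When $|R|=1$, or when a match opens at a decision state other than $R$, the algorithm spreads the remaining mass evenly over $R$ and follows $\sigma^\lambda$ forever. At all times, its past answers agree with $\sigma^\lambda$ for every completion $\lambda$ of the fixed coordinates. It is therefore globally consistent.

The opponent selects the first kind of test for the current $R$. Then $g_t=\frac G2(1-\eta-1/|R|)$, and $R$ shrinks with probability $G/2$. By (6), the deficit tends to

$$\sum_{r=2}^n\Big(1-\eta-\frac1r\Big)=d+1-H_{d+1}-d\eta.$$

Letting $\eta\to0$ proves the claim.

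## Appendix B: Proofs of Theorems

### Proof of Theorem 7

As in Theorem 4, we extract one equilibrium from each memory value. We then replace the uniform distribution on surviving witnesses by exponential weights.

Fix $k$ and an integer $L\ge1$. Let $w$ list every terminal history $L$ times. For each state $\theta$ reachable after $k$ matches, choose a play $m_\theta$ of length $k$ that leads to it. Let $\sigma^\theta$ satisfy Definition 6 for $m_\theta w$.

Take any play $m$ of length $k$ that leads to $\theta$, and let $\sigma$ satisfy Definition 6 for $mw$. The algorithm's answers during $w$ are the same in both plays. Summing the triangle inequality over the $L$ copies of a terminal history $z$ gives

$$L\operatorname{dist}_z(\sigma,\sigma^\theta)\le2(L\delta+C).$$

Define

$$\xi_t(\theta)=\min\big\{1,\ (\operatorname{dist}_{z_t}(\tau_t,\sigma^\theta)-3\delta)^+\big\}.$$

By the triangle inequality again, every play of length $k$ satisfies

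$$\min_\theta\sum_{t\le k}\xi_t(\theta)\le C':=C(1+2k/L).\tag{7}$$

Now fix $t$ and $\theta$, and abbreviate $Y=\operatorname{dist}_{z_t}(\tau_t,\sigma^\theta)$. Call a decision state *early* if the sum of $\mathrm{TV}(\tau_t(\cdot),\sigma^\theta(\cdot))$ over that state and its predecessors is at most $1+3\delta$. By perfect recall, this depends only on the state and on the previous matches.

If $Y\le1+3\delta$, all states of $z_t$ are early. Hence the left side of (5), with $\sigma=\sigma^\theta$, is at most $\mathbf 1[Y>1+3\delta]$ plus the terms of the early states. The distances at the early states of $z_t$ sum to at most $\min(Y,1+3\delta)$. Taking expectations as in Lemma 2,

$$g_t\le\mathbb P_t(Y>1+3\delta)+\mathbb E_t\min(Y,1+3\delta)\le3\delta+2\,\mathbb E_t\xi_t(\theta).\tag{8}$$

Let $p_t$ be the distribution with $p_t(\theta)\propto\exp(-\sum_{i<t}\xi_i(\theta))$, and put $\bar\xi_t=\sum_\theta p_t(\theta)\xi_t(\theta)$. Since $e^{-v}\le1-v/2$ on $[0,1]$, match $t$ multiplies the total weight by at most $\exp(-\bar\xi_t/2)$. Together with (7), this gives

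$$e^{-C'}\le\sum_\theta\exp\Big(-\sum_{t\le k}\xi_t(\theta)\Big)\le M\exp\Big(-\frac12\sum_{t\le k}\bar\xi_t\Big).$$

Thus $\sum_t\bar\xi_t\le2(C'+\ln M)$. The distribution $p_t$ is known before match $t$, so we may average (8) over it. Summing over $t$ gives $D_k\le3\delta k+4(C'+\ln M)$. Let $L\to\infty$. ∎

### Proof of Theorem 10

Only the upper bound for $N>A$ remains. Informally, a new answer is costly when it is far from the average answer of the remaining witnesses. Fixing it then moves that average, which raises its expected squared norm. With $A$ actions the squared norm starts at no less than $1/A$, so there is limited room for such moves.

One match may fill several states. The following lemma handles this. We use the notation $c,U,r,\omega$ of Section 5.

**Lemma 15.** Let $\omega$ be a random nonempty set of the form $\omega(z)$. Put $J=|\omega|$ and $q_s=\mathbb P(s\in\omega)$. Then

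$$\sum_{s\in U}q_s^2\ \ge\ \frac1r+2\,\mathbb E\ln\frac r{r-J+1}.$$

*Proof.* Let $f$ be the number of states in $U$ with no predecessor in $U$. The set $\omega$ contains exactly one of them. If $f=r$, then $J=1$ and the claim follows from Cauchy–Schwarz.

Otherwise put $n=r-f$ and $\mu=\mathbb EJ-1$. The $q_s$ sum to $1$ over these $f$ states and to $\mu$ over the other $n$. Cauchy–Schwarz and the inequality of means give

$$\sum_sq_s^2\ge\frac1f+\frac{\mu^2}n=\frac1r+\frac n{fr}+\frac{\mu^2}n\ge\frac1r+\frac{2\mu}{\sqrt{fr}}.$$

The function $v\mapsto\ln(r/(r-v))$ is convex and vanishes at $0$, and $0\le J-1\le n$. Therefore

$$\mathbb E\ln\frac r{r-J+1}\le\frac\mu n\ln\frac rf\le\frac\mu{\sqrt{fr}},$$

where the last step uses $\ln v\le\sqrt v-1/\sqrt v$ for $v\ge1$. ∎

**The potential.** For $j\ge1$, define $\alpha_j$ and $\kappa_j$ by

$$\alpha_j=\frac1{\min(j,A)},\qquad 1-2\kappa_j=(1-\alpha_j)\Big(1-\frac1j\Big).$$

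Let $\Sigma(c)$ be the set of strategies in $\mathcal{NE}^\epsilon$ that extend $c$. It is nonempty and compact. For a finitely supported distribution $\nu$ on $\Sigma(c)$, write $\nu_s=\mathbb E_{\sigma\sim\nu}\,\sigma(s)$. Define

$$\Psi(c)=\min_\nu\ \frac12\sum_{s\in U}\max\Big\{\|\nu_s\|^2,\frac1{r+1}\Big\},\qquad \Phi(c)=\sum_{j=1}^r(1-\kappa_j)-\Psi(c).$$

The minimum exists because the convex hull of $\Sigma(c)$ is compact. Since $\Psi(c)\le r/2$ and $\kappa_j\le\frac12$, we have $\Phi(c)\ge0$.

**One match.** Put $Q=\mathbb P_t(\omega(z_t)\ne\emptyset)$. If $Q=0$, the cache stays the same, and (4) with any $\sigma\in\Sigma(c)$ gives $g_t\le0$.

Suppose $Q>0$. Let $\mathbb P'$ and $\mathbb E'$ refer to the law of $\omega=\omega(z_t)$ conditioned on being nonempty. Put $J=|\omega|$, $q_s=\mathbb P'(s\in\omega)$ and $\alpha=\alpha_r$. Let $c_\omega$ extend $c$ by the answers of $\tau_t$ on $\omega$. We must show that

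$$g_t/Q\le\Phi(c)-\mathbb E'\Phi(c_\omega).\tag{9}$$

Choose a minimizer $\nu^\omega$ for each $\Psi(c_\omega)$. The mixture $\nu=\mathbb E'\nu^\omega$ is a distribution on $\Sigma(c)$. Fix $s\in U$ and write

$$q=q_s,\qquad a=\tau_t(s),\qquad p=\mathbb E'[\nu^\omega_s\mid s\notin\omega],$$

$$y=\mathbb E'\Big[\max\Big\{\|\nu^\omega_s\|^2,\frac1{r-J+1}\Big\}\ \Big|\ s\notin\omega\Big].$$

If $q=1$, set $p=a$ and $y=1$. Jensen's inequality gives $y\ge\|p\|^2$. We also have $y\ge1/r$, because $J\ge1$. Finally $y\ge1/A$, because $\nu_s^\omega$ is a probability vector with at most $A$ entries. In particular, $y\ge\alpha$.

We make three observations about the state $s$.

*(i)* A strategy drawn from $\nu^\omega$ plays $a$ at $s$ whenever $s\in\omega$. For probability vectors, $\mathrm{TV}(a,a')=1-\sum_i\min(a_i,a'_i)\le1-\langle a,a'\rangle$. Thus

$$\mathbb E_{\sigma\sim\nu}\mathrm{TV}(a,\sigma(s))\le(1-q)(1-\langle a,p\rangle).$$

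Average (4) over $\sigma\sim\nu$. Visited states contribute nothing, and $s$ is reached with probability $Qq$. So $s$ contributes at most $q(1-q)(1-\langle a,p\rangle)$ to the resulting bound on $g_t/Q$.

*(ii)* We have $\nu_s=qa+(1-q)p$, and Cauchy–Schwarz gives $\frac1{r+1}\le q^2+\frac{(1-q)^2}r$. Hence

$$\max\Big\{\|\nu_s\|^2,\frac1{r+1}\Big\}\le q^2+2q(1-q)\langle a,p\rangle+(1-q)^2y.$$

Half the sum of the right side over $s\in U$ is an upper bound on $\Psi(c)$.

*(iii)* The contribution of $s$ to $\mathbb E'\Psi(c_\omega)$ is exactly $(1-q)y/2$.

When we add the contributions in (i) and (ii) and subtract the one in (iii), the inner products cancel. What remains for $s$ is

$$q-\frac{q^2}2-\frac{q(1-q)y}2\ \le\ \Big(1-\frac\alpha2\Big)q-\frac{1-\alpha}2\,q^2.$$

Summing over $s$ and using $\sum_sq_s=\mathbb E'J$, we obtain

$$\frac{g_t}Q+\Psi(c)-\mathbb E'\Psi(c_\omega)\le\Big(1-\frac\alpha2\Big)\mathbb E'J-\frac{1-\alpha}2\sum_sq_s^2 .$$

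For (9), it suffices that the right side be at most $\mathbb E'\sum_{j=r-J+1}^r(1-\kappa_j)$. Equivalently, we need

$$\mathbb E'\sum_{j=r-J+1}^r(2\kappa_j-\alpha)\le(1-\alpha)\sum_sq_s^2.\tag{10}$$

The term $j=r$ equals $(1-\alpha)/r$. For $j<r$ we have $1-\alpha_j\ge(1-\alpha)(1-1/j)$, because $\alpha_j=\alpha$ if $j\ge A$ and $\alpha_j=1/j$ otherwise. It follows that

$$2\kappa_j-\alpha=(1-\alpha)-(1-\alpha_j)\Big(1-\frac1j\Big)\le(1-\alpha)\Big(\frac2j-\frac1{j^2}\Big)\le2(1-\alpha)\ln\frac{j+1}j.$$

The logarithms telescope, so the left side of (10) is at most

$$(1-\alpha)\Big(\frac1r+2\,\mathbb E'\ln\frac r{r-J+1}\Big).$$

Lemma 15 now gives (10), and with it (9). Consequently $D_k\le\Phi(\emptyset)$.

**The initial potential.** Since $\Psi(\emptyset)\ge N/(2A)$,

$$\Phi(\emptyset)-W(N,A)\le\sum_{j=1}^N\Big(\frac{\lceil j/A\rceil}j-\kappa_j-\frac1{2A}\Big).$$

For $j\le A$ the summand is $\frac1{2j^2}-\frac1{2A}$. These terms total less than $\frac12\big(\frac{\pi^2}6-1\big)<\frac13$.

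For $j>A$, write $j=hA+i$ with $1\le i\le A$. The summand is $e_j/j$, where $e_j=(A+1-2i)/(2A)$. The $e_j$ sum to zero over each complete block of $A$ indices, so

$$e_{A+1}+\dots+e_j=\frac{i(A-i)}{2A}\le\frac A8.$$

Summation by parts gives

$$\sum_{j=A+1}^N\frac{e_j}j\le\frac A8\cdot\frac1{A+1}<\frac18.$$

Therefore $D_k\le\Phi(\emptyset)<W(N,A)+\frac13+\frac18<W(N,A)+\frac12$. ∎
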